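# A short proof of the average cost optimality equation for denumerable state semi-Markov decision problems under recurrency conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federgruen and Tijms studied the denumerable state semi-Markov decision model with bounded costs, expected transition times bounded above and away from zero, compact action sets and continuous data. Under each of three recurrency conditions they proved that the average cost optimality equation has a bounded solution, unique apart from an additive constant in the relative costs. We give a short, self-contained proof of this theorem. Existence and uniqueness both follow from one elementary inequality, which bounds the distance between two approximate solutions in terms of their residuals. No stationary distributions, ergodic theorems or data-transformation are used. Under the first condition, a uniform bound on the mean time to reach a fixed state, we also obtain a short proof of their convergence theorem for policy iteration.

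KEY WORDS & PHRASES: *Semi-Markov decision model, average costs, optimality equation, simultaneous Doeblin condition, scrambling condition, span, policy iteration.*

## 1. INTRODUCTION

Let $I$ be a denumerable set of states and let $A(i)$ be the set of actions available in state $i$. Taking action $a$ in state $i$ has expected cost $c(i,a)$, takes expected time $\tau(i,a)$, and leads to state $j$ with probability $p_{ij}(a)$, where $\sum_j p_{ij}(a)=1$. Our standing assumptions are those of Federgruen and Tijms [7]. For some finite constants $M$ and $\varepsilon>0$:

A1. $|c(i,a)|\le M$ for all $i$ and $a$.

A2. $\varepsilon\le\tau(i,a)\le M$ for all $i$ and $a$.

A3. Every $A(i)$ is a compact metric space, and $c(i,a)$, $\tau(i,a)$ and each $p_{ij}(a)$ are continuous in $a$.

Put $F=\prod_i A(i)$. A stationary policy $f\in F$ determines a Markov chain $X_0,X_1,\ldots$ with transition matrix $P(f)=(p_{ij}(f(i)))$ and $n$-step probabilities $p^n_{ij}(f)$. We write $E_{i,f}$ for expectation when this chain starts in $i$. A *closed set* for $P(f)$ is a nonempty set of states that the chain cannot leave. The recurrency conditions of [7] are as follows.

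C1. For some state $s$ and some $B<\infty$, the time $N=\inf\{n\ge1: X_n=s\}$ satisfies $E_{i,f}N\le B$ for all $i\in I$ and $f\in F$.

C2. No $P(f)$ has two disjoint closed sets, and for some finite $K\subset I$, integer $\nu\ge 1$ and $\rho>0$,
$$\sum_{j\in K}p^\nu_{ij}(f)\ge\rho\qquad\text{for all } i\in I,\ f\in F.$$

C3. For some integer $\nu\ge1$ and $\rho>0$,
$$\sum_{j\in I}\min\{p^\nu_{ij}(f),p^\nu_{kj}(f)\}\ge\rho\qquad\text{for all } i,k\in I,\ f\in F.$$

Condition C1 goes back to Derman [3], Derman and Veinott [4] and Ross [11]. Condition C2 combines the simultaneous Doeblin condition of Hordijk [10] with a unichain assumption. Condition C3 is a uniform version of Hajnal's scrambling property [9].

The main theorem of [7], Theorem 2.1 there, states that under each condition the optimality equation has an essentially unique bounded solution. Its proof first makes all chains aperiodic by a data-transformation. It then shows that the $n$-step probabilities converge geometrically, uniformly in the policy; for C1 and C2 this rests on results of [10], including the continuity of the stationary distribution in $f$. A solution is extracted as a pointwise limit of relative discounted costs, and uniqueness is quoted from other work. Another route, through the equivalences between recurrency conditions found by Federgruen, Hordijk and Tijms [5], first produces a policy-dependent state with uniformly bounded mean hitting times and then applies the argument of [11]. For extensions to unbounded costs see [2] and [6].

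Both routes begin by establishing a further uniform ergodicity or recurrence property of the chains. The proof in section 2 omits this stage and uses each condition as it stands. It shows that two approximate solutions of the optimality equation are uniformly close. This gives uniqueness, and it also shows that the discounted approximations form a Cauchy family, which gives existence. Beyond elementary analysis we need only Banach's fixed point theorem, optional stopping at a bounded time (for C1), and the compactness of a countable product of compact metric spaces (for C2).

Several ingredients are borrowed. The vanishing discount method is due to Taylor [13] and Ross [11], and the estimates used for C1 and C3 are the usual stopping and overlap estimates. The treatment of C2 adapts a finite state idea: rescale, pass to a limit, and examine the sets where the limit is extremal. See Gaubert and Gunawardena [8] and Akian, Gaubert and Hochart [1, Lemma 4.1]. Piecing two policies together is a familiar device in the finite state theory, cf. [12]. For finite unichain models, a related Bellman condition number is studied by Zurek and Chen [14]. What we add is the truncation in Lemma 2.1, which lets these ideas work on a denumerable state space and settle existence and uniqueness together.

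Section 3, which the main theorem does not depend on, reproves the convergence of policy iteration under C1 (Theorem 4.2 of [7]). Value iteration is not treated here.

## 2. THE OPTIMALITY EQUATION

In this section at least one of C1, C2 and C3 is assumed. For a bounded function $v$ on $I$, write $\|v\|=\sup|v|$ and $\operatorname{sp}(v)=\sup v-\inf v$. Inequalities between functions are meant pointwise. The recurrency conditions enter only through the first lemma.

**LEMMA 2.1.** *There is a finite constant $L$ with the following property. If $w$ is bounded, $\delta\ge0$, $f,h\in F$ and*
$$P(f)w-\delta\le w\le P(h)w+\delta, \tag{2.1}$$
*then $\operatorname{sp}(w)\le L\delta$.*

PROOF. We may suppose that $w$ is not constant. By adding a constant to $w$ and multiplying $w$ and $\delta$ by a common positive factor, we arrange that $\inf w=0$ and $\sup w=2$. It then suffices to bound $\delta$ from below by a positive number independent of $w$, $f$ and $h$.

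Define two functions and a policy $e\in F$ by
$$x=\min(w,1),\qquad y=\min(2-w,1),\qquad e(i)=\begin{cases}f(i)&\text{if } w(i)<1,\\ h(i)&\text{if } w(i)\ge1.\end{cases}$$
Then $x$ and $y$ take values in $[0,1]$, and
$$\inf x=\inf y=0,\qquad x+y\ge1,\qquad P(e)x\le x+\delta,\qquad P(e)y\le y+\delta. \tag{2.2}$$
Indeed, $P(e)x\le x+\delta$ is trivial at a state where $x=1$. At any other state $e$ agrees with $f$, so that $P(e)x\le P(f)w\le w+\delta=x+\delta$ there. The same argument with $2-w$ and $h$ applies to $y$. By iteration we also have $P^\nu(e)x\le x+\nu\delta$ and $P^\nu(e)y\le y+\nu\delta$ for any $\nu\ge1$.

*Case C1.* Under $e$, the process $x(X_n)-n\delta$ is a supermartingale. Hence $E_{i,e}\,x(X_{\min(N,n)})\le x(i)+B\delta$. Letting $n\to\infty$, we get by bounded convergence
$$x(s)\le x(i)+B\delta\qquad\text{for all } i\in I. \tag{2.3}$$
Thus $x(s)\le B\delta$, and likewise $y(s)\le B\delta$. Adding these gives $1\le 2B\delta$.

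*Case C2.* For every $i$ we have $\rho\min_K x\le (P^\nu(e)x)(i)\le x(i)+\nu\delta$, and similarly for $y$. Therefore
$$\min_K x\le\nu\delta/\rho,\qquad \min_K y\le\nu\delta/\rho. \tag{2.4}$$
Suppose that (2.2) holds for a sequence $(x_n,y_n,e_n,\delta_n)$ with $\delta_n\to0$. Since $[0,1]^I\times[0,1]^I\times F$ is compact and metrizable, we may assume that $(x_n,y_n,e_n)$ converges pointwise to some $(\bar x,\bar y,\bar e)$. The sets $\{\bar x=0\}$ and $\{\bar y=0\}$ are nonempty by (2.4), because $K$ is finite. They are disjoint, because $\bar x+\bar y\ge1$.

Keeping a single term of the sum $(P(e_n)x_n)(i)$ gives $p_{ij}(e_n(i))\,x_n(j)\le x_n(i)+\delta_n$. So, by A3,
$$p_{ij}(\bar e(i))\,\bar x(j)\le\bar x(i)\qquad\text{for all } i,j\in I.$$
Hence $\{\bar x=0\}$ is closed for $P(\bar e)$, and in the same way so is $\{\bar y=0\}$. This contradicts C2.

*Case C3.* Since $x+y\ge1$, for all $i,k\in I$,
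$$\rho\le\sum_j\min\{p^\nu_{ij}(e),p^\nu_{kj}(e)\}\,(x(j)+y(j))\le (P^\nu(e)x)(i)+(P^\nu(e)y)(k)\le x(i)+y(k)+2\nu\delta .$$
Taking the infimum over $i$ and $k$ gives $\rho\le2\nu\delta$. ∎

For a real number $g$ and a bounded function $v$, define the *residual*
$$R(g,v)(i)=\min_{a\in A(i)}\Big\{c(i,a)-g\tau(i,a)+\sum_j p_{ij}(a)v(j)\Big\}-v(i). \tag{2.5}$$
The minimum is attained. Indeed, both functions $\|v\|\pm\sum_jp_{ij}(a)v(j)=\sum_jp_{ij}(a)(\|v\|\pm v(j))$ are lower semicontinuous in $a$, being sums of nonnegative continuous functions. So the expression in braces is continuous on $A(i)$.

Adding a constant to $v$ does not change $R(g,v)$, and
$$\|R(g,v)-R(g',v')\|\le M|g-g'|+2\|v-v'\|. \tag{2.6}$$
The next lemma is an inequality in the opposite direction.

**LEMMA 2.2.** *Let $D=1/\varepsilon+L(1+M/\varepsilon)$. For all real $g,g'$ and all bounded $v,v'$,*
$$|g-g'|+\operatorname{sp}(v-v')\le D\,\|R(g,v)-R(g',v')\|. \tag{2.7}$$

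PROOF. By symmetry, assume $g\ge g'$. Put $w=v-v'$ and $r=\|R(g,v)-R(g',v')\|$. Let $f$ attain the minima in $R(g,v)$ and let $h$ attain those in $R(g',v')$. Substituting first $f$ and then $h$ in both residuals, and using A2, we find
$$P(f)w-w-M(g-g')\ \le\ R(g,v)-R(g',v')\ \le\ P(h)w-w-\varepsilon(g-g').$$
The right-hand inequality yields $w+\varepsilon(g-g')\le\sup w+r$. Taking the supremum on the left gives $g-g'\le r/\varepsilon$. The two inequalities now imply (2.1) with $\delta=(1+M/\varepsilon)r$, and Lemma 2.1 gives (2.7). ∎

The theorem of Federgruen and Tijms follows.

**THEOREM 2.1.** *Assume A1–A3 and any one of C1, C2 and C3. Then there are a real number $g^*$ and a bounded function $v^*$ such that*
$$v^*(i)=\min_{a\in A(i)}\Big\{c(i,a)-g^*\tau(i,a)+\sum_jp_{ij}(a)v^*(j)\Big\}\qquad\text{for all } i\in I. \tag{2.8}$$
*Among such pairs, $g^*$ is unique and $v^*$ is unique up to an additive constant.*

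PROOF. Equation (2.8) says that $R(g^*,v^*)=0$, so uniqueness is immediate from (2.7).

For existence, let $0<\alpha\le\min\{1/M,\,1/(2DM)\}$ and consider the discounted equation
$$u(i)=\min_{a\in A(i)}\Big\{c(i,a)+(1-\alpha\tau(i,a))\sum_jp_{ij}(a)u(j)\Big\},\qquad i\in I.$$
Its right side is a contraction of modulus $1-\alpha\varepsilon$ on the bounded functions, so it has a bounded solution $u_\alpha$. Fix a state $o$ and put $g_\alpha=\alpha u_\alpha(o)$ and $v_\alpha=u_\alpha-u_\alpha(o)$. The equation becomes
$$v_\alpha(i)=\min_{a\in A(i)}\Big\{c(i,a)-g_\alpha\tau(i,a)+(1-\alpha\tau(i,a))\sum_jp_{ij}(a)v_\alpha(j)\Big\},$$
and comparison with (2.5) shows that $\|R(g_\alpha,v_\alpha)\|\le\alpha M\|v_\alpha\|$.

Apply (2.7) to the pairs $(g_\alpha,v_\alpha)$ and $(0,0)$. Since $\|R(0,0)\|\le M$, and $\|v\|\le\operatorname{sp}(v)$ whenever $v(o)=0$, we obtain
$$\|v_\alpha\|\le D(\alpha M\|v_\alpha\|+M)\le\tfrac12\|v_\alpha\|+DM.$$
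Thus $\|v_\alpha\|\le2DM$, and so $\|R(g_\alpha,v_\alpha)\|\le2DM^2\alpha$. For any two admissible values $\alpha$ and $\beta$, (2.7) now gives
$$|g_\alpha-g_\beta|+\|v_\alpha-v_\beta\|\le 2D^2M^2(\alpha+\beta). \tag{2.9}$$
Hence, as $\alpha\to0$, $g_\alpha$ converges to a number $g^*$ and $v_\alpha$ converges uniformly to a bounded function $v^*$. By (2.6), $R(g^*,v^*)=0$. ∎

REMARK. The proof also supplies error bounds. By (2.9), $|g_\alpha-g^*|+\|v_\alpha-v^*\|\le2D^2M^2\alpha$. By (2.7), any real $g$ and bounded $v$ satisfy $|g-g^*|+\operatorname{sp}(v-v^*)\le D\|R(g,v)\|$. One may take $L=4B$ under C1 and $L=4\nu/\rho$ under C3. Under C2 the argument gives no explicit value of $L$.

## 3. THE POLICY ITERATION METHOD

We now assume C1, take $L=4B$, and normalize the solution of (2.8) by $v^*(s)=0$. For $f\in F$ write $c_f(i)=c(i,f(i))$ and $\tau_f(i)=\tau(i,f(i))$.

The model whose only action in state $i$ is $f(i)$ satisfies A1–A3 and C1 with the same constants. By Theorem 2.1 there is exactly one pair $(g(f),v(f))$, with $v(f)$ bounded, such that
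$$v(f)=c_f-g(f)\tau_f+P(f)v(f),\qquad v(f)(s)=0. \tag{3.1}$$
Lemma 2.2, applied in that model to this pair and $(0,0)$, gives $|g(f)|+\|v(f)\|\le DM$ for all $f$.

Policy iteration starts from an arbitrary $f_1\in F$. Given $f_n$, it computes $g_n=g(f_n)$ and $v_n=v(f_n)$, and chooses $f_{n+1}$ to attain the minima in $R(g_n,v_n)$. Ties may be broken in any way. The proof below avoids the auxiliary model with an artificial state used in [7].

**THEOREM 3.1.** *Assume A1–A3 and C1. Then $g_n$ is nonincreasing with limit $g^*=\inf_{f\in F}g(f)$, and $v_n(i)\to v^*(i)$ for every $i\in I$.*

PROOF. Put $\Delta_n=g_n-g_{n+1}$ and $w_n=v_n-v_{n+1}$. Equation (3.1) for $f_n$ shows that $R(g_n,v_n)\le0$. The choice of $f_{n+1}$ and equation (3.1) for $f_{n+1}$ then give
$$0\le -R(g_n,v_n)=w_n-P(f_{n+1})w_n+\Delta_n\tau_{f_{n+1}}. \tag{3.2}$$
As $\inf\,(w_n-P(f_{n+1})w_n)\le0$ and $\tau\ge\varepsilon$, this forces $\Delta_n\ge0$. Consequently $P(f_{n+1})w_n\le w_n+M\Delta_n$.

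The derivation of (2.3) applies to any bounded $x$ with $P(e)x\le x+\delta$ and $\delta\ge 0$. Applied to $w_n$, which vanishes at $s$, it gives
$$w_n\ge-BM\Delta_n. \tag{3.3}$$
So the uniformly bounded functions $z_n=v_n+BMg_n$ are nonincreasing in $n$, as are the bounded numbers $g_n$. It follows that $g_n\to g$ and $v_n\to v$ pointwise, for some real $g$ and some bounded $v$ with $v(s)=0$. By (3.2) and (3.3),
$$0\le-R(g_n,v_n)\le w_n+(B+1)M\Delta_n\to0\quad\text{pointwise}.$$
By (2.6), also $R(g,v_n)\to0$ pointwise.

On the other hand, $R(g,v_n)=R(g,z_n)$, and $z_n$ decreases to $z=v+BMg$. For each $i$ and $a$, the sum $\sum_jp_{ij}(a)z_n(j)$ decreases to $\sum_jp_{ij}(a)z(j)$. Since infima over $n$ and over $a$ commute, $R(g,z_n)\to R(g,z)=R(g,v)$ pointwise. Therefore $R(g,v)=0$, and Theorem 2.1 gives $(g,v)=(g^*,v^*)$.

Finally, $g(f_1)\ge\lim_n g(f_n)=g^*$ and $f_1$ was arbitrary, so $g^*=\inf_f g(f)$. ∎
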